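# Touring Convex Bodies without Crossings – A Subpolynomial Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study shortest *simple* tours of a sequence of $K$ convex bodies in the plane. The tour visits the bodies in the given order and may bend anywhere, but it may not meet itself. This requirement can lengthen the optimum by a factor of $\Omega(\sqrt K)$. To our knowledge, the best published approximation ratio is $O(\sqrt K\log K)$, even when the bodies are points.

We give a randomized algorithm with expected approximation ratio $2^{O(\sqrt{\log K\log\log K})}=K^{o(1)}$. It starts from any constant-factor approximation of the ordinary touring problem and runs in expected polynomial time on a real RAM. The bodies are bounded by lines and circles. They may overlap and may be segments or points, provided that no two are the same single point.

## 1 Introduction

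Let $\mathcal B_1,\dots,\mathcal B_K$ be compact convex sets in $\mathbb R^2$, each an intersection of halfplanes and disks, no two of which are the same single point. A *simple tour* is an injective path $\gamma:[0,1]\to\mathbb R^2$ with $\gamma(t_i)\in\mathcal B_i$ for some $t_1\le\dots\le t_K$. We write OPT for the infimum of the lengths of simple tours.

Polishchuk and Mitchell [13] solve the touring problem without the simplicity requirement by conic programming, and ask how hard it is to find an optimal simple tour. Löffler [9] proved NP-hardness. For points, Chan et al. [3] give an $O(\sqrt K\log K)$-approximation. Liebling et al. [7] show that joining $K$ pairs of points in the unit square by disjoint paths can require length $\Omega(K^{3/2})$. Listing such points pair by pair shows that OPT can be $\Omega(\sqrt K)$ times the value of the conic program. So no analysis that uses only this value as its lower bound can beat $\sqrt K$.

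We ask whether an algorithm can avoid paying this factor on the instances that do not require it. We show that it can: *any constant-factor solution of the conic program can be untangled into a simple tour of expected length $K^{o(1)}\,\mathrm{OPT}$* (Theorem 1). For points, the input itself is such a solution. For larger bodies the algorithm must also move the visiting points, since the best simple tour may visit the bodies far from where the conic program does.

The algorithm works on a randomly shifted quadtree, as in [1]. Going down the tree, it repeatedly reorders the visits within each cell. Each new order can be drawn with shorter curves, and it can be folded back into the previous order using few layers. Reordering separates some consecutive visits, which must then be reconnected by long arcs. A separator lemma shows that, up to a factor $K^{o(1)}$, every simple tour pays as much as these arcs cost.

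Bounding a multicommodity flow by drawing random flow paths is an idea of Kolman and Matoušek [5, 11]. Our rounding of the flow program adapts [4, 6, 8]. Routing parallel curves along a common path goes back to [3, 7, 12].

## 2 Quadtree Formulation

We are given distinct points $p_i\in\mathcal B_i$, and we put $L=\sum_i\|p_{i+1}-p_i\|$. We assume that $K\ge16$ and, after a rotation, that the $p_i$ have distinct $x$-coordinates. A *link* is a pair of indices $(i,i+1)$. For the analysis only, we fix a simple tour $\gamma$ of length $X\le\mathrm{OPT}+L$, which visits $\mathcal B_i$ at $q_i$.

### 2.1 Cells and Levels

Let $k=\lceil\sqrt{\log K/\log\log K}\rceil$, and let $\Lambda$ be the least power of two with $\Lambda^k\ge2K$. Put
$$s_j=2L\Lambda^{j-k}\quad(j=0,\dots,k),\qquad \sigma=s_0/\Lambda^k .$$
Then $s_0\le L/K$ and $\sigma\le s_0/K$.

The root of the quadtree is a square of side $2L$. Its lower left corner is that of the bounding box of the $p_i$, minus a uniformly random vector of $[0,L]^2$. We subdivide down to side $\sigma$, so there are $O(\log K)$ side lengths, called *scales*. The side of a cell $d$ is $s(d)$, and cells of side $s_j$ are *level-$j$ cells*. We ignore events of probability zero, such as a point $p_i$ lying on a grid line.

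A curve of length $\lambda$ comes within distance $O(\delta)$ of only $O(1+\lambda/\delta)$ cells of side $\delta$. In particular,
$$\sum_{d\text{ containing some }p_i}s(d)=O(L\log K).\tag{1}$$

### 2.2 Parking

Visiting points will be moved only towards the sides of cells. (If all bodies are points, nothing is ever moved.)

Let $\delta$ be a scale with $2\sigma\le\delta\le L$. An interval $I$ of indices is *$\delta$-parkable* if both of the following hold:

- the points $p_i$, $i\in I$, lie in one cell of side $\delta$;
- there are points $r_i\in\mathcal B_i$, $i\in I$, in the relative interior of one side of this cell, whose polygonal path has length at most $\delta$.

Testing this is a touring problem for intervals on a line, which is solved greedily.

Scanning from left to right, partition the indices that are $\delta$-parkable on their own into longest possible $\delta$-parkable intervals. We call these the *groups of scale $\delta$*, and we fix the points $r_i$ of each group. Subintervals of parkable intervals are parkable, so a $\delta$-parkable interval meets at most two groups of scale $\delta$.

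Call $i$ *$\delta$-far* if $\|p_i-q_i\|\ge4\delta$. A group of scale $\delta$ is *marked* if it contains a $\delta$-far index. The algorithm does not know the marks.

**Lemma 1** *Every $\delta$-far index lies in a group of scale $\delta$. The expected number of marked groups of scale $\delta$ is $O((L+X)/\delta)$.*

*Proof.* Let $\epsilon_i=\|p_{i+1}-p_i\|+\|q_{i+1}-q_i\|$. Independently of the shift, cut $1,\dots,K$ into $O((L+X)/\delta)$ intervals, so that within each interval the $\epsilon_i$ of its links sum to at most $\delta/10$. Keep only the intervals containing a $\delta$-far index. All their indices satisfy $\|p_i-q_i\|\ge3\delta$.

For these indices, let $v_i$ be the unit vector from $p_i$ towards $q_i$. The segment $G_i=p_i+[0,2\delta]v_i$ lies in $\mathcal B_i$. Let $e_i$ be the point where it leaves the cell of side $\delta$ containing $p_i$. For a link within a kept interval, $\|v_{i+1}-v_i\|\le2\epsilon_i/(3\delta)$. Hence corresponding points of $G_i$ and $G_{i+1}$ are within distance $3\epsilon_i$.

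Call such a link *bad* if $p_i,p_{i+1}$ lie in different cells, or if $e_i,e_{i+1}$ lie on different sides of their common cell. The first event has probability $O(\epsilon_i/\delta)$. In the second event, interpolate linearly from $G_i$ to $G_{i+1}$. The intermediate segments are longer than $\sqrt2\delta$, so their exit point is defined and moves continuously, and it must pass a corner. Thus a grid vertex lies within $3\epsilon_i$ of $G_i$, which also has probability $O(\epsilon_i/\delta)$.

Let $h$ be the absolute value of the vertical component of $v_i$. If $e_i,e_{i+1}$ lie on one horizontal line, then $\|e_{i+1}-e_i\|\le6\epsilon_i/h$. The segment $G_i$ meets a horizontal grid line with probability at most $2h$. Vertical lines are symmetric. So the sum of $\|e_{i+1}-e_i\|$ over the links that are not bad has expectation $O(L+X)$.

Cut the kept intervals at the bad links, and again whenever the accumulated length of the path through the $e_i$ would exceed $\delta$. This covers the $\delta$-far indices by parkable intervals, whose expected number is $O((L+X)/\delta)$. Each meets at most two groups. ∎

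The algorithm may *park* a subinterval of a group, at the scale of that group. An index can be parked several times. Its *final scale* is the largest scale at which it is parked, and its body will be visited near the corresponding point $r_i$.

The *members* of a cell $d$ are the indices $i$ with $p_i\in d$ that have not been parked at a scale larger than $s(d)$. They form a set $V(d)$, which can only shrink as the algorithm runs.

### 2.3 The Budget

Choose distinct points $\tilde q_1,\dots,\tilde q_K$, in this order on $\gamma$, with $\|\tilde q_i-q_i\|\le\sigma$. Let $\xi_i$ be the length of $\gamma$ from $\tilde q_i$ to $\tilde q_{i+1}$ (zero if $i=K$), plus the scales of all marked groups that begin at $i$. For a set $b$ of indices, write $\xi(b)=\sum_{i\in b}\xi_i$.

Let $g_j$ count the links for which $p_i,p_{i+1}$ lie in different level-$j$ cells. Then $\mathbb E g_j\le2L/s_j$. We will charge everything to
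$$Y=L\log K+\sum_i\xi_i+\sum_{j<k}s_jg_j .$$
This quantity depends only on the shift, and Lemma 1 gives
$$\mathbb E\,Y=O((L+X)\log K).\tag{2}$$

## 3 Bisection by Linear Programming

This is the only section that uses the simplicity of $\gamma$. We need two classical facts.

* **(van Kampen–Flores; see [10].)** Under any continuous map of the complete graph on five vertices into the plane, the images of some two vertex-disjoint edges intersect.
* **(Bourgain [2]; see [8].)** In a finite pseudometric space $T$, one can sample in polynomial time a nonempty set $S\subseteq T$ such that $\mathbb E\,|\mathrm{dist}(u,S)-\mathrm{dist}(v,S)|=\Omega(\mathrm{dist}(u,v)/\log|T|)$ for all $u,v\in T$.

Let $\rho(b)$ be the number of maximal intervals of consecutive integers in a set $b$.

**Lemma 2** *There is $\beta=O(\log^2K)$ with the following property. Let $c$ be a cell of side $s\le L$, let $b\subseteq V(c)$ with $|b|\ge2$, and put $w^*(b)=1+\xi(b)/s$. In expected polynomial time we can park some intervals contained in $b$, at scales at most $s$, and split $b$ into two parts of size at most $2|b|/3$, so that:*

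1. *after the parking, the cells $d\subseteq c$ with members in both parts have total side at most $\beta s$;*
2. *at most $2\beta w^*(b)$ links join the two parts;*
3. *the scales of the parked intervals sum to at most $\beta s\,(2w^*(b)+\rho(b))$.*

The proof occupies the rest of this section.

### 3.1 The Program

Fix a guess $w\ge1$. A *run* is a maximal interval in $b\cap I$, where $I$ is a group of scale at most $s$; the run has the scale of $I$. We give prices to three kinds of *elements*:

| Element | Price |
|---|---|
| a link with both ends in $b$ | $1/w$ |
| a cell $d\subseteq c$ with a member in $b$ | $s(d)/s$ |
| a run of scale $\delta$ | $\delta/\big(s(w+\rho(b))\big)$ |

Form a multigraph on $b$. Each link is an edge, and this edge *uses* the link. For each cell $d\subseteq c$, any two of its members $u,v\in b$ are also joined by a *hop*. The hop uses $d$, the run of scale $2s(d)$ containing $u$, and the run of scale $2s(d)$ containing $v$, whenever these runs exist. Uses are counted with multiplicity.

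Given numbers $y\ge0$ on the elements, the length of an edge is the sum of $y$ over the elements it uses. Let $\mathrm{dist}_y$ be the resulting shortest-path distance. For $T\subseteq b$ with $|T|>2|b|/3$, consider the program
$$\begin{array}{rl}\text{minimize}&\sum_a\mathrm{price}(a)\,y_a\\[2pt] \text{subject to:}&|T|^{-2}\sum_{u,v\in T}\mathrm{dist}_y(u,v)\ge1 .\end{array}$$
With variables for the distances, this is a linear program of polynomial size. Let $\Phi$ be its value.

The dual is a concurrent flow problem. It provides, for every $(u,v)\in T^2$, a distribution on graph paths from $u$ to $v$ without repeated vertices. A *random path* is obtained by choosing $(u,v)$ uniformly and sampling from its distribution. By duality,
$$\text{a random path uses each element }a\text{ at most }\mathrm{price}(a)/\Phi\text{ times in expectation.}\tag{3}$$

### 3.2 The Value of the Program

We claim that $\Phi=O(\log K)$ whenever $w\ge w^*(b)$. If $|T|\le100$, setting $y=2$ on all links and cells shows that $\Phi=O(1)$. So assume $|T|>100$.

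Draw each vertex $u$ at $\tilde q_u$, each link along $\gamma$, and each hop as a straight segment. Call a path *clean* if it uses neither $c$ nor a run of a marked group.

A run of a marked group begins either where its group begins or where a maximal interval of $b$ begins. The scales of such runs therefore sum to at most $\xi(b)+2s\rho(b)\le2s(w+\rho(b))$. By (3), a random path fails to be clean with probability at most $3/\Phi$.

If a clean path makes a hop in $d$, then by Lemma 1 neither end of the hop is $2s(d)$-far. So the hop is drawn within distance $9s(d)$ of $d$ and has length $O(s(d))$. Let $\lambda$ be the drawn length of a random path if it is clean, and $0$ otherwise. At each scale, the cells in $c$ have total area at most $s^2$. Hence (3) gives
$$\mathbb E\lambda\le\frac{\xi(b)}{w\Phi}+\sum_{d\subseteq c}\frac{O(s(d)^2)}{s\Phi}=O\Big(\frac{s\log K}{\Phi}\Big).$$

For independent random paths $\pi,\pi'$, consider two events.

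**(A)** *Both paths are clean, and a hop of $\pi'$ meets the drawing of $\pi$.* Given a clean $\pi$, only $O(1+\lambda/\delta)$ cells of side $\delta$ can carry such a hop. By (3), the probability of (A) is at most
$$\mathbb E\sum_{\delta\le s}O\Big(1+\frac\lambda\delta\Big)\frac{\delta}{s\Phi}=O\Big(\frac1\Phi+\frac{\log^2K}{\Phi^2}\Big).$$

**(B)** *An end of $\pi'$ is an end of a link used by $\pi$.* The path $\pi$ uses at most $|b|/\Phi$ links in expectation, and each end of $\pi'$ is uniform in $T$. So (B) has probability $O(1/\Phi)$.

Suppose that two clean paths have four distinct ends and that their drawings meet. Then (A) or (B) holds, possibly with the paths exchanged. To see this, we may assume that the meeting point lies on no hop. It then lies on a maximal hop-free piece of each path. These pieces traverse intervals of indices, and the two intervals intersect because $\gamma$ is injective. So an end of one piece belongs to the other piece. That end is either the end of a hop, giving (A), or the end of a path, giving (B).

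Now choose five independent uniform elements of $T$. They are distinct with probability at least $0.9$. Join each of the ten pairs by a path sampled from its distribution. Paths of disjoint pairs are independent random paths, and by the van Kampen–Flores theorem some two of them have intersecting drawings. Therefore
$$0.9\le O(1/\Phi+\log^2K/\Phi^2),$$
which proves the claim.

### 3.3 Rounding

Let $y$ be optimal. Bourgain's sampling gives a function $f=\mathrm{dist}_y(\cdot,S)$, which is 1-Lipschitz on $b$. We repeat the sampling until $|f(u)-f(v)|$ has average $\Omega(1/\log K)$ over $T^2$. This takes $O(\log K)$ trials in expectation, because that average never exceeds the average distance.

Fix a cell $d$. For a member $u\in b$, let $z_u$ be the value of $y$ on the run of scale $2s(d)$ containing $u$, or $0$ if there is no such run. Because of the hops, the intervals with center $f(u)$ and radius $z_u+y_d/2$ intersect pairwise. So they have a common point $m_d$.

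A threshold $\tau$ splits $b$ into $\{f<\tau\}$ and $\{f\ge\tau\}$. It *selects*:

- the links joining the two sides;
- the cells $d$ with $|m_d-\tau|\le y_d/2$;
- the runs $J$ with $\min_Jf-y_J\le\tau\le\max_Jf+y_J$.

Suppose that $d$ is not selected, and that a member $u$ has $f(u)$ on the opposite side of $\tau$ from $m_d$. Then $|f(u)-\tau|<z_u$, so the run of scale $2s(d)$ containing $u$ exists and is selected. Parking this run removes $u$ from $V(d)$. Thus, once the selected runs are parked, only selected cells have members on both sides.

The set of thresholds selecting a link $e$ has measure at most $y_e$. For a cell $d$ the measure is $y_d$, and for a run $J$ it is at most $2y_J+\sum_{e\subseteq J}y_e$. The runs containing a given link have total price at most $2/w$. So the total price of the selected elements, integrated over $\tau$, is at most $3\Phi$.

Let $\alpha(\tau)\le1/2$ be the fraction of $T$ on the side that has fewer elements of $T$. By the choice of $f$, we have $\int\alpha(\tau)\,d\tau=\Omega(1/\log K)$. Hence some threshold has $\alpha(\tau)>0$ and selects elements of total price $O(\Phi\log K)\,\alpha(\tau)$. We find it by scanning.

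Start with $T=b$. While $|T|>2|b|/3$, solve the program, find such a threshold, and delete the smaller side from $T$. At the end, both $T$ and $b\setminus T$ have size at most $2|b|/3$, and the fractions $\alpha$ sum to at most $1$. If $w\ge w^*(b)$, the elements selected in all rounds therefore have total price at most some $\beta=O(\log^2K)$.

We try $w=1,2,4,\dots$ until the total price is at most $\beta$, and only then park the selected runs. The accepted guess satisfies $w\le2w^*(b)$. There are $O(\log K)$ trials, since $\mathrm{OPT}\le K^{O(1)}L$ [3]. Any element of $T$ and any element of $b\setminus T$ were separated by one of the thresholds. The three conclusions of Lemma 2 now follow from the table of prices. ∎

## 4 Reordering

We give an order $\prec_c$ to the members of every level-$j$ cell $c$, for $j=k,k-1,\dots,0$ in turn. The root gets the order $1,\dots,K$. Level $j$ parks only at scales at most $s_j$, so the members of the level-$j$ cells are final when this level starts.

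### 4.1 The Procedure

Let $c$ be a level-$j$ cell with $j<k$, and put $s=s_j$. The set $V(c)$ inherits an order from the level-$(j+1)$ cell containing $c$. We obtain $\prec_c$ by calling the following procedure on $V(c)$.

**Process$(b)$.**

1. Call a cell $d\subseteq c$ *inner* if, at the time of this call, $\emptyset\ne V(d)\subseteq b$.
2. List $b$ in the inherited order. A *gap* is a pair of neighbors in the list. Its *weight* is the total side of the inner cells that have members on both sides of it.
3. Cut the list into *blocks* at all gaps of weight at most $s$. A block is *active* if it contains a gap of weight greater than $3s$.
4. Keep the blocks in their order, and leave the inactive blocks unchanged. Bisect each active block by Lemma 2, call Process on both parts, and replace the block by the two resulting lists, one after the other.

The recursion has at most $D=O(\log K)$ depths. Calls at the same depth have disjoint sets $b$. Since the sets $V(d)$ only shrink, these calls also have disjoint families of inner cells.

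Let $c$ be a level-$j$ cell and $x\in V(c)$. A cell $d\subseteq c$ *spans* $x$ if, when level $j$ is finished, it has members $u\preceq_cx\preceq_cv$. For $c'\subseteq c$, let $\mathrm{load}_c(c',x)$ be the total side of the cells $d\subseteq c'$ that span $x$.

If $c'\subset c$ is a level-$(j-1)$ cell, a *descent* of $c'$ is a pair $(u,v)$ such that $v$ directly follows $u$ in $\prec_{c'}$, while $v\prec_cu$.

**Lemma 3** *Let $c$ be a level-$j$ cell and $x\in V(c)$.*

*(a) We have $\mathrm{load}_c(c,x)\le Ms_j$, where $M=O(\log^3K)$.*

*(b) A level-$(j-1)$ cell $c'\subset c$ has at most $D\cdot\mathrm{load}_c(c',x)/s_{j-1}$ descents $(u,v)$ with $v\preceq_cx\preceq_cu$.*

*Proof.* (a) For the root this is (1). Otherwise put $s=s_j$, and consider the calls whose set contains $x$. A cell $d$ that spans $x$ is inner in the first of these calls. Charge $d$ to the last one in which it is inner, and let $A$ be the block of $x$ in that call. There are three cases.

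- At the time of the call, $d$ has a member outside $A$. Blocks keep their order and $d$ spans $x$, so $d$ has members on both sides of a gap bounding $A$. Such cells have total side at most $2s$.
- All members of $d$ lie in $A$, and $A$ is active. After the bisection, $d$ has members in both parts. Otherwise, since $d$ spans $x$, its members would lie in the part containing $x$, and $d$ would be inner in the next call. Such cells have total side at most $\beta s$.
- All members of $d$ lie in $A$, and $A$ is inactive. Then $x\in V(d)$, or $d$ has members on both sides of the gap of $A$ that follows $x$. Such cells have total side at most $2s+3s$.

Summing over at most $D$ calls proves (a).

(b) A descent arises only where the two parts of an active block are concatenated. So it suffices to count the active blocks in $c'$ that have an element $\preceq_cx$ and an element $\succeq_cx$. Each call has at most one such block. That block contains a gap $(u',v')$ with $u'\preceq_cx\preceq_cv'$. This gap has weight greater than $s_{j-1}$, and every cell contributing to its weight spans $x$. Calls at one depth have disjoint families of inner cells, so each depth contributes at most $\mathrm{load}_c(c',x)/s_{j-1}$ blocks. ∎

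### 4.2 Broken Links

At level $k$ all links are *intact*. A link that is intact at level $j+1$ remains intact at level $j$ unless one of the following happens:

- its ends are not members of one level-$j$ cell;
- it joins the two parts of a bisection at level $j$;
- it is a gap bounding an active block at level $j$.

A link that is not intact is *broken*. By induction, if $(i,i+1)$ is intact at level $j$, then $i+1$ directly follows $i$ in the order of their level-$j$ cell.

A link is *covered* at level $j$ if both its ends lie in one parked interval of scale greater than $s_j$. Let $N_j$ count the links that are broken but not covered at level $j$. Let $P_j$ be the sum of the scales of all intervals parked at levels $j$ and above.

**Lemma 4** *For every $j$, we have $s_jN_j+P_j\le(\log K)^{O(k)}\,Y$.*

*Proof.* Fix a level $j<k$ and a recursion depth, and consider the active blocks at this depth in all level-$j$ cells. Each contains a gap of weight greater than $3s_j$, while the gaps bounding it have weight at most $s_j$. So the inner cells whose members all lie in the block have total side greater than $s_j$. Different blocks have different such cells. By (1) there are $O(L\log K/s_j)$ blocks. As the blocks are disjoint,
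$$\sum_Aw^*(A)=O(Y/s_j).$$

A link that is covered at level $j+1$ is covered at level $j$. An uncovered link with an end parked at a scale greater than $s_j$ has exactly one end in some parked interval of such a scale. There are at most $2P_{j+1}/s_j$ such links. Lemma 2(2) thus gives
$$N_j\le N_{j+1}+g_j+2P_{j+1}/s_j+O(D\beta Y/s_j).$$

If $i>1$ begins a maximal interval of an active block, then the link $(i-1,i)$ is broken and not covered. So $\sum_A\rho(A)\le N_j+1$ at each depth, and Lemma 2(3) gives
$$P_j\le P_{j+1}+O(D\beta)(Y+s_jN_j).$$

Hence $Y+s_jN_j+P_j$ grows by a factor of $O(D^2\beta^2)$ per level. At level $k$ it equals $Y$. ∎

## 5 Drawing the Tour

From now on all memberships are final, and we ignore cells without members. A *box* of a cell is a closed axis-parallel square in its interior. A *bundle* is a family of labeled, pairwise disjoint, simple polygonal curves that cross a box from left to right, with labels increasing from bottom to top.

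A *weave* of a level-$j$ cell $c$ consists of:

- a bundle in a box of $c$, labeled by $V(c)$ in the order $\prec_c$, whose curves we call *threads*;
- a *stop* $a_x\in\mathcal B_x$ on each thread $x$, interior to the box;
- for every link $(i,i+1)$ in $V(c)$ that is intact at level $j$, a simple polygonal *arc* in the box from $a_i$ to $a_{i+1}$, meeting the threads only at its ends.

Each arc lies between two neighboring threads, and different arcs lie between different pairs. So the arcs of a weave of the root form a simple tour. The threads serve only to guide the construction.

We build weaves for $j=0,1,\dots,k$, and we let $\ell_j$ be the greatest length of a level-$j$ thread. Parallel copies of curves are always taken so close that the total change in length is negligible.

Fix a level-$j$ cell $c$. Working up the quadtree, we construct a bundle for each cell $d\subseteq c$, starting from the level-$(j-1)$ cells, or from the leaves if $j=0$. The labels of this bundle are all elements of $V(c)$ from the first to the last member of $d$ in the order $\prec_c$. Thus $d$ spans each of its labels.

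### 5.1 Folding

Let $d$ be a level-$(j-1)$ cell, whose weave is known. Rename the required labels $1,\dots,m$ in the order $\prec_c$. The old threads carry some of these labels, in the order $\prec_d$. Regard them as *forward lanes*, and add parallel copies of adjacent threads as further lanes, listed here from bottom to top:

- below the lowest thread $u$, forward lanes $1,\dots,u-1$;
- between a thread $u$ and the next thread $v>u$, forward lanes $u+1,\dots,v-1$;
- between a thread $u$ and the next thread $v<u$, *backward lanes* $u,u-1,\dots,v$;
- above the highest thread $u$, forward lanes $u+1,\dots,m$.

No lane meets an old arc. Indeed, a link intact at level $j-1$ is intact at level $j$, so its threads have labels $u,u+1$, and nothing is added between them.

Read a forward lane $x$ as a step from $x-1$ to $x$, and a backward lane $x$ as the reverse step. From bottom to top, the lanes form a walk from $0$ to $m$. So the lanes labeled $x$ alternate in direction, beginning and ending with a forward lane. Connect each lane to the next lane with the same label. Make the connection to the right of the box after a forward lane, and to the left of the box after a backward lane.

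Between two lanes labeled $x$ that are connected on the right, the walk goes from $x$ to $x$ without dropping below $x$. Hence the lanes in between are matched among themselves on the right. The right connections therefore nest, and they enclose no free end. The same holds on the left, where the walk stays at or below $x-1$. So all connections can be drawn without crossings, close to the box.

The first lanes of the labels appear in increasing order, and so do the last lanes. Extending their free ends gives the required bundle in a slightly larger box. If $x\in V(d)$, then curve $x$ contains the old thread $x$ and its stop.

Curve $x$ has one lane, plus two for each descent $(u,v)$ with $v\le x\le u$. Since $\mathrm{load}_c(d,x)\ge s_{j-1}$, Lemma 3(b) bounds its length by
$$3D\,\frac{\mathrm{load}_c(d,x)}{s_{j-1}}\,(\ell_{j-1}+2s_{j-1}).\tag{4}$$

### 5.2 Merging

Suppose that the children of $d$ have their bundles. Along each side of $d$ place a *rail*: a thin rectangle inside $d$, crossed lengthwise by one straight lane for each label of $d$.

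Consider the members $x$ of $d$ whose final scale is $s(d)$. Their points $r_x$ are not corners of $d$. So we can choose the rails disjoint from each other and from the children's boxes, with each segment $p_xr_x$ crossing all lanes of a rail arbitrarily close to $r_x$. Its crossing with lane $x$ is the stop $a_x$, which lies in $\mathcal B_x$ by convexity.

We now have at most eight disjoint rectangles. Enclose them in a box of $d$. Take a simple rectilinear route with $O(1)$ bends from the left side of this box to its right side, passing once through each rectangle in the direction of its curves.

Replace the route by parallel copies, one per label, with labels increasing towards the traveler's left. Label the lanes of the rails by the same rule. The labels of each rectangle form an interval. These labels follow the rectangle's own curves, smaller labels pass around it on the right, and larger labels pass around it on the left. This gives the bundle of $d$, and it adds $O(s(d))$ to the length of each curve.

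For $j=0$, a leaf $d$ is treated in the same way. Its rectangles are tiny squares around the points $p_x$, $x\in V(d)$, each crossed by one segment through the stop $a_x=p_x$. The route visits them from left to right. All leaves together add $O(K\sigma)=O(s_0)$ to any one curve.

The bundle of $c$ itself supplies the threads and the stops. By Lemma 3(a) and (4),
$$\ell_0=O(Ms_0),\qquad \frac{\ell_j}{s_j}\le O(DM)\Big(\frac{\ell_{j-1}}{s_{j-1}}+1\Big).$$
Therefore
$$\ell_j\le(\log K)^{O(k)}s_j .\tag{5}$$

### 5.3 The Arcs

Links intact at level $j-1$ already have arcs. Every other link $(i,i+1)$ intact at level $j$ has neighboring threads with nothing between them. We draw it in one of two ways.

If $j\ge1$, and both ends have the same final scale $\delta>s_{j-1}$ and lie in one parked interval of scale $\delta$, then their stops are on neighboring lanes of one rail. We join the stops by a segment. By the definition of a group, all such *short arcs* together have length at most $2P_0$.

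Otherwise we draw a *long arc*. It follows the upper side of thread $i$ almost to the right side of the box, moves up, and returns along the lower side of thread $i+1$. Its length is $O(\ell_j+s_j)$. This completes the weave.

At level $0$ there are at most $K$ long arcs. A long arc drawn at level $j\ge1$ belongs to a link that is broken at level $j-1$. Either this link is counted in $N_{j-1}$, or it is covered at level $j-1$. In the latter case, take a parked interval of largest scale containing one of its ends. This scale exceeds $s_{j-1}$. The interval does not contain the other end, since otherwise the arc would be short. So level $j$ has at most $N_{j-1}+2P_0/s_{j-1}$ long arcs.

By Lemma 4, (5) and $Ks_0\le L$, the length of the tour is at most
$$2P_0+(\log K)^{O(k)}\Big(Ks_0+\Lambda\sum_{j=1}^k(s_{j-1}N_{j-1}+2P_0)\Big)\le\Lambda(\log K)^{O(k)}\,Y .$$
Our choice of $k$ makes both $\Lambda$ and $(\log K)^{O(k)}$ at most $2^{O(\sqrt{\log K\log\log K})}$.

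The drawing has polynomial size. Level-$0$ threads have polynomially many segments. A level-$j$ thread consists of $O(DM\Lambda)$ copies of level-$(j-1)$ threads and polynomially many further segments, and $(O(DM\Lambda))^k=K^{1+o(1)}$. Sufficiently small offsets for parallel copies can be computed from the smallest distances and angles in the current drawing.

Taking expectations by (2), and recalling that $X\le\mathrm{OPT}+L$, we obtain our result.

**Theorem 1** *Let $\mathcal B_1,\dots,\mathcal B_K\subset\mathbb R^2$ be compact intersections of halfplanes and disks. Suppose we are given distinct points $p_i\in\mathcal B_i$ whose polygonal path has length $L$. A randomized real-RAM algorithm computes, in expected polynomial time, a simple polygonal tour of the bodies with expected length at most*
$$2^{O(\sqrt{\log K\log\log K})}\,(\mathrm{OPT}+L).$$
*In particular, its expected approximation ratio is $2^{O(\sqrt{\log K\log\log K})}$ if the bodies are points, or if the $p_i$ form a constant-factor approximation of the ordinary touring problem.*

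The conic program of [13] supplies such points. Coincident points can be moved slightly apart within their bodies, because no two bodies are the same single point. If the program has value zero, the bodies share a point and $\mathrm{OPT}=0$.

## 6 Discussion and Open Problems

The same bound holds for simple closed tours. We join $a_K$ to $a_1$ by going above the last thread of the root, around the right side of its box, and below the first thread. This adds $(\log K)^{O(k)}L$ to the length.

Our ratio balances two losses. A link broken at one level is repaired at the next, which costs a factor $\Lambda\approx K^{1/k}$. Each of the $k$ levels also multiplies the length of the threads by a polylogarithmic factor. Can these losses be made to add, giving a polylogarithmic ratio? In the other direction, is a constant ratio NP-hard to achieve, even for points?

The proof uses the freedom to bend between visits. When the links must be straight, even deciding whether a simple tour exists is NP-hard [9]. The proof also controls only the total length, and a single link may become very long. We do not know how to combine simplicity with the upper bounds on individual links that the conic program of [13] allows.

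## References

[1] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45(5):753–782, 1998.

[2] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 52:46–52, 1985.

[3] T. M. Chan, H.-F. Hoffmann, S. Kiazyk, and A. Lubiw. Minimum length embedding of planar graphs at fixed vertex locations. In *Graph Drawing 2013*, LNCS 8242, pages 376–387. Springer, 2013.

[4] U. Feige, M. T. Hajiaghayi, and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.*, 38(2):629–657, 2008.

[5] P. Kolman and J. Matoušek. Crossing number, pair-crossing number, and expansion. *J. Combin. Theory Ser. B*, 92(1):99–113, 2004.

[6] F. T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46:787–832, 1999.

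[7] T. M. Liebling, F. Margot, D. Müller, A. Prodon, and L. Stauffer. Disjoint paths in the plane. *ORSA J. Comput.*, 7(1):84–88, 1995.

[8] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15(2):215–245, 1995.

[9] M. Löffler. Existence and computation of tours through imprecise points. *Internat. J. Comput. Geom. Appl.*, 21(1):1–24, 2011.

[10] J. Matoušek. *Using the Borsuk–Ulam Theorem.* Springer, 2003.

[11] J. Matoušek. Near-optimal separators in string graphs. arXiv:1302.6482, 2013.

[12] J. Pach and R. Wenger. Embedding planar graphs at fixed vertex locations. *Graphs Combin.*, 17:717–728, 2001.

[13] V. Polishchuk and J. S. B. Mitchell. Touring convex bodies – a conic programming solution. In *Proc. 17th Canadian Conference on Computational Geometry*, 2005.
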